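# Strong Structural Controllability Beyond the Distance-based Bound in Random Networks of Polynomial Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dimension of the strong structurally controllable subspace (SSCS) under Laplacian dynamics, that is, the least rank of the controllability matrix over all positive edge weights. With $m$ leaders, the distance-based lower bound on this dimension is at most $m$ times the diameter, plus one. We consider Erdős–Rényi networks with $n$ nodes and edge probability $d/n$, where $d\ge n^{\alpha}$ for a fixed $\alpha>0$, so that the diameter is bounded. For every fixed $k$, we prove that with high probability the first $k$ blocks of the controllability matrix have rank at least $km-O(d+m/\sqrt d)$. This holds simultaneously for all weights and all sets of $m\le\eta_kn$ leaders, where $\eta_k>0$ is a constant. Hence, if $d=o(m)$ and $m=o(n)$, the dimension of SSCS exceeds the distance-based bound by an unbounded factor, however the leaders are chosen. For $d\ge\sqrt n\log n$, this locates the transition up to a logarithmic factor: a fixed set of $m\le d/(100\log n)$ leaders gives dimension at most $2m+1$ with high probability.

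## I. Introduction

The interconnections of a network are often known when their strengths are not. It is then natural to ask how many dimensions of the state a set of input nodes (leaders) can control for every choice of positive weights. This number, denoted by $\gamma$, is the dimension of the strong structurally controllable subspace (SSCS). It is usually estimated from below by graph-theoretic certificates.

One such certificate is the distance-based bound $\delta$ of [2]. Shabbir, Abbas, Yazıcıoğlu and Koutsoukos [1] gave algorithms for computing $\delta$ and proposed it as a surrogate for $\gamma$ in leader selection. On random networks, they found it to be much larger than the zero-forcing bound. These experiments compare lower bounds with one another, and they leave open how large $\gamma$ itself is.

In this paper, we address that question for Erdős–Rényi networks of polynomial degree. Distances describe the zero entries in the first few blocks of the controllability matrix. Past the diameter, they force no entry to be zero, and a well-chosen set of weights might make all later blocks redundant. We show that, in any fixed number of blocks, the weights can cancel only a few columns. Once the leaders greatly outnumber the average degree, the loss is negligible.

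The main idea is that a large rank deficiency would give a description of the graph that is too short. We hide some edges and show that the equations expressing the deficiency nearly determine the remaining weights. Those weights, in turn, nearly determine the hidden edges. The first step rests on an expansion property of random graphs that holds for arbitrary well-spread families of subspaces.

*Contributions:* Let $G$ be an Erdős–Rényi graph with $n$ nodes and edge probability $d/n$, where $d\ge n^\alpha$ and $\alpha>0$ is fixed. The following hold with high probability.

1. For fixed $k$, the first $k$ blocks of the controllability matrix have rank at least $km-C_k(d+m/\sqrt d)$, for all weights and all sets of $m\le\eta_kn$ leaders (Theorem 4.2). Here $C_k$ and $\eta_k$ are positive constants. The nonzero weights may even be signed and nonsymmetric.
2. If $d=o(m)$ and $m=o(n)$, then $\gamma/m$ and $\gamma/\delta$ tend to infinity, uniformly over the sets of $m$ leaders (Corollary 5.1).
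3. If $d\ge\sqrt n\log n$, a fixed set of $m\le d/(100\log n)$ leaders has $\gamma\le 2m+1$ (Proposition 6.1).

The first item is the main result, and the third shows that its error term is nearly optimal in that range of $d$. The constants grow very quickly with $k$, and we claim no rate in the second item.

### A. Related Work

Strong structural controllability originates in [3]. Its connection with zero forcing is developed in [4], and the corresponding bound on $\gamma$ comes from [5]. Distance bounds were given for one leader in [6] and for several leaders in [2]. The two approaches are compared and combined in [7]. The recent survey [8] lists tighter bounds on the guaranteed controllable dimension among the open directions. For a fixed leader set of size $m=o(n)$ in the networks studied here, each of these bounds is $O(m)$.

Minimum rank problems for random graphs have been studied by counting arguments [9]–[11], in particular by counting zero patterns of polynomials [12], [13]. Those results concern a single matrix with a random pattern. Here we must handle its powers, which are dense and share the same weights.

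We borrow several tools. Lemma 3.1 is a version of the scaling theorems in [14], [15]. Combining scaling with a Gram matrix estimate to bound a rank follows [16], [17]. We also use random projection [18] and the Bézout inequality [13]. The perturbation in Section VI is in the spirit of the supergraph lemmas for inverse eigenvalue problems, such as the one for weighted Laplacians in [19].

Section II fixes notation. Section III proves the expansion property, and Section IV proves the rank bound. Section V applies it to leader selection, Section VI treats few leaders, and Section VII concludes.

## II. Preliminaries

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, and let $\mathcal N_a$ be the neighborhood of node $a$. We write $e_a$ for a standard basis vector and $\mathbb R^X$ for the vectors supported on $X\subseteq V$. Positive weights $w$ define the Laplacian $L_w=\sum_{ab\in E}w_{ab}(e_a-e_b)(e_a-e_b)^T$. The dynamics are

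$$\dot x=-L_wx+Bu,$$

where the columns of $B$ are the vectors $e_a$ for $a$ in the leader set $V_\ell=\{\ell_1,\dots,\ell_m\}$.

The orthogonal projector onto a subspace $T$ is $P_T$. Nullity means the dimension of the kernel, and logarithms are natural.

### A. Strong Structural Controllability

The dimension of SSCS is

$$\gamma(G,V_\ell)=\min_{w>0}\ \operatorname{rank}\,[\,B\ \ L_wB\ \cdots\ L_w^{n-1}B\,].$$

Let $\mathcal Q(G)$ be the set of real matrices $L$ such that, for $a\ne b$, we have $L_{ab}\ne0$ exactly when $ab\in E$. The diagonal is arbitrary, and $L$ need not be symmetric. For $L\in\mathcal Q(G)$ and $X\subseteq V$, put

$$\mathcal K_k(X)=\operatorname{span}\{L^te_a:\ a\in X,\ 0\le t<k\}.$$

Every $L_w$ lies in $\mathcal Q(G)$. So a lower bound on $\dim\mathcal K_k(V_\ell)$ that holds throughout $\mathcal Q(G)$ is a lower bound on $\gamma$.

### B. Distance-based Lower Bound

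A sequence of nodes $v_1,\dots,v_s$ gives a *pseudo-monotonically increasing* (PMI) sequence if for each $i$ there is a leader $\ell_{\pi(i)}$ strictly closer to $v_i$ than to every later node. The largest such $s$ is $\delta(G,V_\ell)$. For connected $G$, we have $\delta\le\gamma$ [2].

**Observation 2.1.** *If $G$ has diameter $D$, then $\delta(G,V_\ell)\le mD+1$.*

Indeed, among the indices $i<s$ that use a given leader, the distances from $v_i$ to that leader are distinct and smaller than $D$.

### C. Random Networks

From now on $G\sim G(n,p)$ and $d=pn\ge n^\alpha$, with $\alpha\in(0,1)$ fixed. An event holds *with high probability* (w.h.p.) if its probability tends to one.

For $S\subseteq V$, write $q=p|S|$, so that $qn=d|S|$. Call $S$ *large* if $q\ge\frac14\log d$. Let $e(X,S)=\sum_{a\in X}|\mathcal N_a\cap S|$.

**Lemma 2.2.** *If $p\le1/10$, then w.h.p. the following hold.*

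1. *Every degree is at most $2d$.*
2. *If $S$ is nonempty and not large, at least $\sqrt d\,|S|$ nodes outside $S$ have exactly one neighbor in $S$.*
3. *Uniformly over large $S$ and all $X$, we have $e(X,S)=q|X|+o(qn)$.*

*Proof:* All three follow from Chernoff bounds, the first one directly.

In the second, $|S|=o(n)$. The count is binomial with mean at least $\frac12qne^{-1.1q}\ge\frac12d^{0.725}|S|$. The failure probability is at most $\exp(-d^{0.7}|S|)$, and there are at most $n^{|S|}$ sets of this size.

In the third, $e(X,S)$ is a sum of independent variables in $[0,2]$, and its mean is within $q$ of $q|X|$. A deviation of $q^{2/3}n$ has probability $\exp(-\Omega(q^{1/3}n))$, and there are at most $4^n$ pairs of sets. ∎

## III. Subspaces on Random Neighborhoods

In this section, we attach a low-dimensional subspace to each node, possibly after seeing the graph. We show that if these subspaces are well spread, then those in most neighborhoods are nearly independent. The first lemma says that every family becomes well spread in a suitable quotient.

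**Lemma 3.1.** *Let $T_1,\dots,T_n$ be subspaces of dimension at most $k$ in a finite-dimensional real space $W$, and let $\Lambda>0$. There are a subspace $F$ with $\dim F\le2kn/\Lambda$ and an inner product on $W/F$ such that the images $\bar T_b$ satisfy $\sum_bP_{\bar T_b}\preceq\Lambda I$.*

*Proof:* Choose $F$ to maximize $\sum_b\dim(T_b\cap F)-\frac\Lambda2\dim F$. Comparison with the zero subspace bounds $\dim F$. Comparison with larger subspaces gives

$$\sum_b\dim(\bar T_b\cap F')\le\tfrac\Lambda2\dim F'\quad\text{for all }F'\subseteq W/F.\tag{1}$$

Identify $W/F$ with $\mathbb R^r$, where we may assume $r\ge1$. Let the columns of $Y_b$ be a basis of $\bar T_b$. For $0\prec g\preceq I$, put

$$\Phi(g)=\sum_b\log\det(Y_b^TgY_b)-\Lambda\log\det g.$$

We claim that $\Phi(g)\to\infty$ as $\det g\to0$. It suffices to consider a sequence along which the orthonormal eigenbases of $g$ converge. Order the eigenvalues as $\lambda_1\le\dots\le\lambda_r$, and let $F_j$ be the span of the first $j$ limit vectors. Let $I_b$ be the set of $j$ at which $\dim(\bar T_b\cap F_j)$ increases.

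In the limit basis, the minor of $Y_b$ on the rows $I_b$ is nonzero. The Cauchy–Binet formula therefore gives $\det(Y_b^TgY_b)\ge c\prod_{j\in I_b}\lambda_j$ eventually, for some $c>0$. By (1), $\sum_b|I_b\cap\{1,\dots,j\}|\le\Lambda j/2$. The numbers $-\log\lambda_j$ are nonnegative and nonincreasing, so summation by parts yields $\Phi(g)\ge-\frac\Lambda2\log\det g-O(1)$. This proves the claim.

Hence $\Phi$ has a minimizer $g$, which we use as the inner product. For a unit vector $x$ and $0<s<1$, the matrix $g-s\,gxx^Tg$ is feasible. Minimality gives

$$\sum_b\log\bigl(1-s\|P_{\bar T_b}x\|^2\bigr)-\Lambda\log(1-s)\ge0.$$

Dividing by $s$ and letting $s\to0$ gives $\sum_b\|P_{\bar T_b}x\|^2\le\Lambda$. ∎

We will use the following standard facts about the nuclear norm $\|M\|_*$, the sum of the singular values $\sigma_i$ of $M$.

- It is at most the sum of the column norms. It is at least the sum of the distances of each column from the span of the earlier columns.
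- We have $\|MM'\|_*\le\|M\|_F\|M'\|_F$.
- Suppose $M$ has $t$ columns and at least $t$ rows. Its squared Frobenius distance from the set of matrices with orthonormal columns is $\sum_i(\sigma_i-1)^2=\|M\|_F^2+t-2\|M\|_*$.

We also use Finner's inequality [20]. If events $\mathcal E_i$ are functions of independent variables, and each variable affects at most two events, then $\Pr(\bigcap_i\mathcal E_i)\le\prod_i\Pr(\mathcal E_i)^{1/2}$.

**Proposition 3.2.** *Fix $k\ge1$ and $\zeta\in(0,1/2)$, and let $p\le1/10$. There are constants $K\ge2$ and $\lambda_0>0$ for which the following holds w.h.p., with $N=\lceil Kd\rceil$.*

*Let $S$ be any large set. Let $(T_b)_{b\in S}$ be any subspaces of dimension at most $k$ in a Euclidean space $W$, with $\sum_bP_{T_b}\preceq(\lambda_0/p)I$. Then there are a linear map $\Pi:W\to\mathbb R^N$ and a set $X_0$ of at most $\zeta n$ nodes such that the spaces $Z_a=\sum_{b\in\mathcal N_a\cap S}\Pi T_b$ satisfy*

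$$\dim Z_a\ge\sum_{b\in\mathcal N_a\cap S}\dim T_b-\zeta q,\qquad\operatorname{tr}(P_{Z_a}P_{Z_{a'}})\le\zeta q\tag{2}$$

*for all distinct $a,a'\notin X_0$.*

*Proof:* Put $\theta=\zeta/36$ and $K=512k^3/\theta^2$.

A *frame* is a family $x=(x_b)_{b\in S}$ of matrices with the same number of rows and at most $k$ columns each. For distinct nodes $a,a'$, form a matrix $\Psi$ by listing the $x_b$ with $b\in\mathcal N_a\cap S$, and then those with $b\in\mathcal N_{a'}\cap S$. Let $t$ be its number of columns.

A node is *light* if it has at most $2q$ neighbors in $S$. If $a$ and $a'$ are light, then $t\le4kq$. The pair is *$j$-deficient for $x$* if both nodes are light and

$$t-\|\Psi\|_*>j\theta q.$$

*Step 1: A union bound over discrete frames.* Fix a $\theta/(4k)$-net of the ball of radius two in $\mathbb R^N$, with at most $(20k/\theta)^N$ points. A frame is *discrete* if all its columns belong to the net. For a given size of the large set $S$, the number of choices of $S$, a discrete frame and a collection of disjoint node pairs is at most

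$$2^n(k+1)^n(20k/\theta)^{kN|S|}\,n^n\le e^{c_1qn}.$$

Here $c_1$ depends only on $k,\zeta,\alpha$, since $N|S|\le2Kqn$ and $q\ge\frac\alpha4\log n$.

Put $\beta=\max\{8(c_1+1)/\zeta,\ 8/\alpha\}$. Call a discrete frame *fair* if each pair is 3-deficient for it with probability at most $e^{-\beta q}$ in a fresh copy of $G(n,p)$. Fairness does not depend on $G$.

For a fair frame, Finner's inequality shows that $\lceil\zeta n/4\rceil$ given disjoint pairs are all 3-deficient with probability at most $e^{-\beta\zeta qn/8}$. By the union bound, w.h.p. no fair frame has that many disjoint 3-deficient pairs in $G$.

Take a maximal collection of such pairs, and add the nodes that are not light. The latter number $o(n)$ by Lemma 2.2. Thus, w.h.p., every fair frame has a set $X_0$ of at most $\zeta n$ nodes outside which all nodes are light and no pair is 3-deficient.

*Step 2: A fixed family in a fresh graph.* Fix a family $(T_b)$ as in the statement, and let the columns of $x_b$ be an orthonormal basis of $T_b$. We show that, for small $\lambda_0$, a pair $a,a'$ is 1-deficient for $x$ in a fresh graph with probability at most $e^{-3\beta q}$.

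Expose the node pair $aa'$ first. Then expose the other pairs $ab$ and $a'b$, $b\in S$, one at a time, appending $x_b$ whenever the pair is an edge. Stop if more than $4q$ blocks have been appended.

Put $\tau=\theta/(8k)$. Call a trial *stale* if $\operatorname{tr}(P_YP_{T_b})>\tau$, where $Y$ is the span of the columns appended before the trial. The spaces $Y$ increase and have dimension at most $4kq$, and each $b$ is tried at most twice. So there are at most $8kq\lambda_0/(p\tau)$ stale trials.

The number of successful stale trials is therefore dominated by a binomial variable with mean at most $8kq\lambda_0/\tau$. It exceeds $\theta q/(4k)$ with probability at most

$$\bigl(32ek^2\lambda_0/(\tau\theta)\bigr)^{\theta q/(4k)}\le e^{-3\beta q},$$

if $\lambda_0$ is small enough.

Each column from a trial that is not stale has distance at least $1-\tau$ from the span of the earlier columns. Outside the exceptional event, a light pair thus has

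$$t-\|\Psi\|_*\le4kq\tau+\theta q/4+2k\le\theta q.$$

*Step 3: Projection.* Let $\Pi:W\to\mathbb R^N$ have independent centered Gaussian entries of variance $1/N$. Fix a matrix $\Psi$ with at most $4kq$ columns, all of unit length. Let $\Pi_0$ be the restriction of $\Pi$ to its column space, which has dimension $r\le4kq$. Let $\Delta$ be the Frobenius distance from $\Pi_0$ to the nearest isometry. Then

$$\bigl|\,\|\Pi\Psi\|_*-\|\Psi\|_*\bigr|\le\Delta\sqrt{4kq},\qquad
\mathbb E\Delta^2\le\mathbb E\|\Pi_0^T\Pi_0-I\|_F^2=\frac{r(r+1)}N.$$

Since $q\le d$, the choice of $K$ gives $\sqrt{4kq}\,\mathbb E\Delta\le\theta q/2$. Moreover, $\Delta$ is an $N^{-1/2}$-Lipschitz function of standard Gaussian variables. By Gaussian concentration, the nuclear norm changes by more than $\theta q$ with probability at most $\exp(-N\theta^2q/(32k))\le e^{-qd}$.

Hence, over both $\Pi$ and the fresh graph, a given pair is 2-deficient for $\Pi x$ with probability at most $2e^{-3\beta q}$. By Markov's inequality, with probability $1-O(n^2e^{-2\beta q})=1-o(1)$ over $\Pi$, every pair has conditional probability at most $e^{-\beta q}$.

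Also, w.h.p. every column of $\Pi x$ has squared norm at most $1+\theta/(4k)$. Fix $\Pi$ with both properties, and round the columns of $\Pi x$ to the net. For a light pair, rounding changes the nuclear norm by at most $\theta q$. The rounded frame is therefore fair.

*Step 4: Return to $G$.* Take the set $X_0$ of this fair frame. For distinct $a,a'\notin X_0$, let $\Psi=[\Psi_a\ \Psi_{a'}]$ be formed from $\Pi x$ in $G$. Then $t-\|\Psi\|_*\le4\theta q$ and $\|\Psi\|_F^2\le t+\theta q$. So some $O=[O_a\ O_{a'}]$ with orthonormal columns satisfies $\|\Psi-O\|_F^2\le9\theta q$.

In particular, $\Psi$ has nullity at most $9\theta q$, which gives the first inequality in (2). Since $\dim Z_a$ is at most the number of columns of $O_a$,

$$\|P_{Z_a}-O_aO_a^T\|_F^2\le2\|(I-P_{Z_a})O_a\|_F^2\le2\|O_a-\Psi_a\|_F^2,$$

and likewise for $a'$. As $O_a^TO_{a'}=0$, we get $\|P_{Z_a}P_{Z_{a'}}\|_F\le2\|\Psi-O\|_F$. Squaring gives the second inequality. ∎

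## IV. Rank Bound for All Weights and Leaders

We need one more tool. It counts the supports of solutions at which a polynomial system has few degrees of freedom.

Consider unknowns $x\in\mathbb C^{n_1}$ and two vectors $y,z$ with at most $n_2$ entries each. They are subject to three groups of equations:

- (S1) equations of degree at most two in $x$;
- (S2) equations in $x,y$ that are affine in each of $x$ and $y$ separately;
- (S3) equations in $y,z$ that are affine in each of $y$ and $z$ separately.

A solution is *$f$-rigid* if the Jacobians of (S1) in $x$, of (S2) in $y$ and of (S3) in $z$ have total nullity at most $f$ there.

**Lemma 4.1.** *Over all $f$-rigid solutions, $z$ has at most $2^{n_1}\binom{n_2+f}{f}^3$ different supports.*

*Proof:* The degree of an algebraic set means the sum of the degrees of its irreducible components. We use three standard facts [13], [21].

- A set defined by quadrics in $\mathbb C^{n_1}$ has degree at most $2^{n_1}$.
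- Intersection with an affine subspace and linear projection do not increase degree.
- If $Z$ is irreducible of dimension $j$, then the Segre image $\{(x,y,x\otimes y):x\in Z,\ y\in\mathbb C^s\}$ has degree $\binom{s+j}{j}\deg Z$.

Put $c=\binom{n_2+f}{f}$. Keep the components $Z$ of (S1) that have dimension at most $f$. The equations (S2) are affine in the Segre coordinates, so their solutions with $x\in Z$ form a set of degree at most $c\deg Z$. Again keep the components of dimension at most $f$, and repeat with (S3).

This produces irreducible varieties of dimension at most $f$ and total degree at most $2^{n_1}c^2$. They cover all $f$-rigid solutions. Indeed, at each stage the Jacobian is block triangular with nullity at most $f$, and this bounds the dimension of every component through the solution.

Take a solution on one of these varieties $Z$, and go through the coordinates of $z$ in order. Whenever a coordinate vanishes at the solution but not on the current variety, intersect with that coordinate hyperplane and keep a component containing the solution. There are at most $f$ cuts, and the final variety determines the support. The set of cut coordinates can be chosen in at most $c$ ways, and each choice gives at most $\deg Z$ final varieties. ∎

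We can now prove the main result.

**Theorem 4.2.** *For every integer $k\ge1$ there is $\eta_k>0$, and for every $\alpha\in(0,1)$ there is a constant $C_k$, with the following property. If $G\sim G(n,p)$ and $d=pn\ge n^\alpha$, then w.h.p.*

$$\dim\mathcal K_k(A)\ge k|A|-C_k\Bigl(d+\frac{|A|}{\sqrt d}\Bigr)\tag{3}$$

*for all $L\in\mathcal Q(G)$ and all $A\subseteq V$ with $|A|\le\eta_kn$.*

*Proof:* For $k=1$, take $\eta_1=C_1=1$. We assume the theorem for $k$ and prove it for $k+1$. Put

$$\sigma=\frac{\eta_k}{20},\qquad\mu=\frac{\sigma^2}{72},\qquad\eta_{k+1}=\frac\mu{k+1},\qquad\zeta=\frac{\mu^2}{4k^2}.$$

Take $K,\lambda_0,N$ from Proposition 3.2. Since $18\mu=\sigma^2/4$, we can choose a constant $\omega\ge2$ with

$$2^{3kK}\,(5k\omega/\mu)^{18\mu}\,\omega^{-\sigma^2/2}\le e^{-1}.\tag{4}$$

Finally, put

$$\lambda=\min\Bigl\{\lambda_0,\frac{\mu}{10k\omega^2}\Bigr\},\quad
p_0=\min\Bigl\{\frac1{10},\frac1\omega,\frac\mu{2C_k}\Bigr\},\quad
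C_{k+1}=\max\Bigl\{\frac{2k}\lambda,\frac{k+1}{p_0}\Bigr\}.$$

If $p>p_0$, the claimed lower bound is negative. So assume $p\le p_0$.

Call a graph *bad* if it satisfies the conclusions of Lemma 2.2, Proposition 3.2 and the induction hypothesis, but violates (3) for $k+1$. It suffices to show that bad graphs have probability $o(1)$. For each bad graph, fix a violating pair $(L,A)$, and fix the choices made below.

*Step 1: Closed trajectories.* Let $\mathcal U$ be the space of tuples $u=(u_1,\dots,u_k)\in(\mathbb R^V)^k$ such that, with $u_0=u_{k+1}=0$,

$$c_t:=u_t-Lu_{t+1}\in\mathbb R^A\qquad(0\le t\le k).$$

We call these tuples *trajectories*. The map $u\mapsto(c_0,\dots,c_k)$ is a linear bijection onto the relations $\sum_tL^tc_t=0$ with $c_t\in\mathbb R^A$. Therefore

$$\dim\mathcal U=(k+1)|A|-\dim\mathcal K_{k+1}(A)>\frac{2kd}\lambda+\frac{k|A|}{\sqrt d}.$$

For each node $b$, the functionals $\phi_{b,t}(u)=u_t(b)$, $1\le t\le k$, span a subspace of $\mathcal U^*$. Apply Lemma 3.1 with $\Lambda=\lambda/p$. The resulting quotient is the dual of a subspace $\mathcal U'\subseteq\mathcal U$ with $\dim\mathcal U'>k|A|/\sqrt d$.

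From now on, restrict the $\phi_{b,t}$ to $\mathcal U'$, and let $T_b$ be their span over $t$. Then

$$\sum_bP_{T_b}\preceq(\lambda/p)I.\tag{5}$$

Let $S=\{b:T_b\ne0\}$ and $q=p|S|$. Every trajectory in $\mathcal U'$ is supported on $S$, so $\sqrt d\,|S|>|A|$.

The set $S$ is large. Otherwise Lemma 2.2 would give a node $a\notin S\cup A$ with a unique neighbor $b\in S$. Then $0=u_t(a)=L_{ab}u_{t+1}(b)$ for all $u\in\mathcal U'$ and $0\le t<k$, contradicting $T_b\ne0$.

Take $\Pi$, $X_0$ and $Z_a$ from Proposition 3.2. For $a\notin X_0$, the map $\bigoplus_{b\in\mathcal N_a\cap S}T_b\to Z_a$ has nullity at most $\zeta q$. Since every $T_b$ is nonzero, it follows that

$$\dim\Bigl\{z\in\mathbb R^{\mathcal N_a\cap S}:\ \sum_bz_b\,\Pi\phi_{b,t}=0\ \text{ for }1\le t\le k\Bigr\}\le k\zeta q.\tag{6}$$

*Step 2: Hiding rows.* Call a node $a$ *degenerate modulo* a subspace $F$ if $e_a,\dots,L^{k-1}e_a$ are dependent modulo $F$.

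**Claim.** *If $|H|\le2\sigma n$, $F\supseteq\mathcal K_k(H)$ and $\dim F\le k|H|+2\mu n$, then at most $3\mu n$ nodes outside $H$ are degenerate modulo $F$.*

Suppose that $X$ is a set of $\lfloor3\mu n\rfloor+1$ such nodes. The induction hypothesis applies to $H\cup X$, and its error term is at most $\mu n$. Hence

$$k(|H|+|X|)-\mu n\le\dim\mathcal K_k(H\cup X)\le\dim F+(k-1)|X|.$$

This gives $|X|\le3\mu n$, a contradiction that proves the claim.

Since $\dim\mathcal K_{k+1}(A)\le\mu n$, the claim lets us greedily choose a set $H$ of $2\lfloor\sigma n\rfloor$ nodes such that

$$\{L^te_a:\ a\in H,\ 0\le t<k\}\ \text{ is independent modulo }\mathcal K_{k+1}(A).\tag{7}$$

In particular, $H\cap A=\emptyset$. We can choose $H$ inside any set of at least $n/2$ nodes. Let $R$ be half of $H$, and proceed as follows.

- If $|S|\le n/2$, choose $H\subseteq V\setminus S$ and put $S'=S$.
- If $|S|>n/2$, choose $H\subseteq S$ and put $S'=H\setminus R$.

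In both cases $S'$ is large and disjoint from $R$. Let $E_0$ be the set of edges between $R$ and $S'$. By Lemma 2.2,

$$|E_0|\ge\sigma^2qn/2.\tag{8}$$

Call a position $(a,b)$ *visible* if $a\notin A\cup H$, $b\in S$, and either $a=b$ or $ab\in E$. In both cases, the set of visible positions does not depend on $E_0$.

For $u\in(\mathbb R^S)^k$, with $u_0=0$, consider the equations

$$u_k\in\mathbb R^A,\qquad u_t(a)=\sum_{b\in S}L_{ab}u_{t+1}(b)\quad(a\notin A\cup H,\ 0\le t<k).\tag{9}$$

They involve only visible entries of $L$. Their solution space is exactly the space $\mathcal U_S$ of trajectories supported on $S$. Indeed, a solution has $c_t\in\mathbb R^{A\cup H}$, $c_k\in\mathbb R^A$ and $\sum_tL^tc_t=0$, so (7) forces every $c_t$ to vanish on $H$.

Note that $\mathcal U'\subseteq\mathcal U_S$. Choose a set $\mathcal I\subseteq S\times\{1,\dots,k\}$ of coordinates such that restriction to $\mathcal I$ is an isomorphism $\mathcal U_S\to\mathbb R^{\mathcal I}$.

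*Step 3: The visible entries are nearly determined.* Let (S1) consist of $N$ copies of (9), together with equations prescribing the coordinates in $\mathcal I$ of each copy. Its unknowns are the visible entries, which are shared by all copies, and the tuples $u^1,\dots,u^N$. Their number is at most

$$(2d+1+kN)|S|\le3kKqn.$$

We show that, for generic prescribed values, the Jacobian at the solution given by $L$ has nullity at most $4\mu qn$.

Let $(\dot L,\dot u^1,\dots,\dot u^N)$ be in the kernel. If $\dot L=0$, each $\dot u^i$ lies in $\mathcal U_S$ and vanishes on $\mathcal I$, so it is zero. In general, $\dot u_k^i\in\mathbb R^A$, and $\dot Lu^i_{t+1}$ agrees with $\dot u^i_t-L\dot u^i_{t+1}$ outside $A\cup H$. Multiplying by $L^t$ and summing over $t$ gives

$$\sum_{t=0}^{k-1}L^t\dot L\,u^i_{t+1}\in F_0:=\mathcal K_{k+1}(A)+\mathcal K_k(H)\qquad(1\le i\le N).\tag{10}$$

So it suffices to bound the dimension of the space of matrices $\dot L$, supported on visible positions, that satisfy (10). This dimension is smallest for generic $(u^i)\in\mathcal U_S^N$, so we may bound it for one particular choice. We choose the $u^i\in\mathcal U'$ for which $\Pi\phi=(\phi(u^i))_{i\le N}$.

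Apply Lemma 3.1 with $\Lambda=2k/\mu$ to the images of the spaces $\mathcal K_k(\{a\})$ in $\mathbb R^V/F_0$. We obtain $F_1\supseteq F_0$ with $\dim F_1\le k|H|+2\mu n$. The images $Y_a\subseteq\mathbb R^V/F_1$ satisfy $\sum_aP_{Y_a}\preceq(2k/\mu)I$.

Require $\dot L$ to vanish on the diagonal, on the rows in $X_0$, and on the rows that are degenerate modulo $F_1$. By the claim and Lemma 2.2, this imposes at most $(3\mu+\zeta+o(1))qn$ conditions.

With $a$ ranging over the remaining rows, (10) implies $\sum_a\tau_a=0$, where

$$\tau_a=\sum_{t=0}^{k-1}\bigl(L^te_a+F_1\bigr)\otimes\sum_b\dot L_{ab}\,\Pi\phi_{b,t+1}\ \in\ Y_a\otimes Z_a.$$

Take an orthonormal basis of each $Y_a\otimes Z_a$, and write the Gram matrix of all these vectors as $I+M_0$. Its nullity is at most $\|M_0\|_F^2$. By (2), the tuples $(\tau_a)$ with zero sum therefore form a space of dimension at most

$$\sum_{a\ne a'}\operatorname{tr}(P_{Y_a}P_{Y_{a'}})\operatorname{tr}(P_{Z_a}P_{Z_{a'}})\le\frac{2k}\mu\cdot kn\cdot\zeta q=\frac{\mu qn}2.$$

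If $\tau_a=0$, then nondegeneracy puts row $a$ of $\dot L$ in the space (6). Altogether, the nullity is at most

$$\bigl(3\mu+\zeta+\mu/2+k\zeta+o(1)\bigr)qn\le4\mu qn.$$

*Step 4: The hidden entries are nearly determined.* Let $J$ contain each pair in $R\times S'$ independently with probability $\omega p$. Introduce an unknown $z_{ab}$ for each $a\in R$ and $b\in S$ such that $a=b$, $ab\in E$ or $(a,b)\in J$. Let $\nu_a$ be the number of unknowns in row $a$. By Lemma 2.2, $\mathbb E\sum_a\nu_a\le\omega qn$.

Every $u\in\mathcal U_S$ gives equations

$$u_t(a)=\sum_bz_{ab}\,u_{t+1}(b)\qquad(a\in R,\ 0\le t<k),\tag{11}$$

and $z_{ab}=L_{ab}$ solves them all. We bound the nullity of this linear system in $z$ by using only $u\in\mathcal U'$.

Without the pairs in $J$, (6) and Lemma 2.2 bound the nullity by $(k\zeta+\zeta+o(1))qn\le\mu qn$.

Now examine the remaining pairs in row $a$ in a fixed order. Adding $z_{ab}$ raises the nullity by at most one. It does so only if $T_b$ lies in the sum of the spaces $T_{b'}$ of the earlier unknowns in that row. The sum over all unknowns in the row has dimension at most $k\nu_a$. By (5), it contains at most $k\nu_a\lambda/p$ of the spaces $T_b$, $b\in S$.

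Each pair joins $J$ independently of the earlier ones. So the expected total increase in nullity is at most

$$\omega k\lambda\ \mathbb E\sum_a\nu_a\le\mu qn/10.$$

Put $M=\lceil4\omega d\rceil$. Call $J$ *good* if the nullity is at most $2\mu qn$, if $\sum_a\nu_a\le10\omega qn$, and if $\nu_a\le M$ for every $a$. By the Markov and Chernoff inequalities, $J$ is good with probability at least $1/2$.

For good $J$, the equations (11) for $M$ generic trajectories in $\mathcal U_S$ already attain the nullity of the whole system. This is because the system splits by rows, and each row has at most $M$ unknowns.

Let (S2) consist of $M$ further copies of (9), again with prescribed coordinates in $\mathcal I$. Its Jacobian in the new tuples has nullity zero. Let (S3) be (11) for these $M$ tuples. Each of (S2) and (S3) introduces at most $10k\omega qn$ unknowns.

*Step 5: Counting.* Call $(A,S,H,R,\mathcal I)$ the *type* of the bad graph. There are at most $2^{(k+4)n}$ types. Fix one.

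There are finitely many bad graphs of this type and finitely many sets $J$. We can therefore choose the prescribed values in (S1) and (S2) to be generic for all of them at once.

Now sample $G$ and $J$ independently. Condition on the edges of $G$ other than those between $R$ and $S'$, and on the union $E_0\cup J$. This information determines the system (S1)–(S3). Conditionally, each pair of $E_0\cup J$ belongs to $E_0$ independently with probability

$$\frac p{p+\omega p-\omega p^2}\le\frac1\omega.$$

Suppose that $G$ is bad of the fixed type and that $J$ is good. By Steps 3 and 4, $L$ gives an $f$-rigid solution with $f=\lfloor6\mu qn\rfloor$. Since $L\in\mathcal Q(G)$, the support of $z$ on $R\times S'$ is exactly $E_0$. By Lemma 4.1, $E_0$ thus belongs to a list that is determined by the conditioning and has at most

$$2^{3kKqn}\,(5k\omega/\mu)^{18\mu qn}$$

members. Each member satisfying (8) has conditional probability at most $\omega^{-\sigma^2qn/2}$.

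By (4), the probability that $G$ is bad of this type and $J$ is good is at most $e^{-qn}$. For every such $G$, the set $J$ is good with probability at least $1/2$. Summing over types,

$$\Pr(G\text{ is bad})\le2^{(k+4)n+1}\,e^{-n(\log d)/4}=o(1).$$

This completes the induction. ∎

## V. Application: Leader Selection with the Distance-based Bound

The leader selection method of [1] maximizes $\delta(G,V_\ell)$ over sets of a given size and uses the result as a guarantee on $\gamma$. In the regime below, even the worst leader set controls far more than the best guarantee of this kind.

**Corollary 5.1.** *Let $d\ge n^\alpha$, $d=o(m)$ and $m=o(n)$. For every constant $k$, w.h.p.*

$$\min_{|V_\ell|=m}\gamma(G,V_\ell)\ge km,\qquad\max_{|V_\ell|=m}\delta(G,V_\ell)\le\bigl(\lfloor1/\alpha\rfloor+1\bigr)m+1.$$

*In particular, the ratio of these two quantities tends to infinity in probability.*

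*Proof:* We may take $k$ to be an integer. Apply Theorem 4.2 with $k+1$ blocks, where the error term is $o(m)$. For the second inequality, the diameter is w.h.p. at most $\lfloor1/\alpha\rfloor+1$ [22], and Observation 2.1 applies. ∎

**Remark 5.2.** Zero forcing does not account for this gap. If the leaders are fixed in advance, then w.h.p. each has at least two neighbors that are not leaders, so no node is forced. The bound of [5] is then $m$, and the combined bound of [7] equals $\delta$.

## VI. Upper Bound for Few Leaders

We now show that some condition relating $m$ to $d$ is necessary. We do so for networks dense enough to have diameter at most two.

**Proposition 6.1.** *Let $d\ge\sqrt n\log n$, and let $V_\ell$ be a fixed set of $m\le d/(100\log n)$ leaders. Then w.h.p. $\gamma(G,V_\ell)\le2m+1$.*

*Proof:* Put $s=\lfloor\min\{d,n/m\}/4\rfloor$, so that $ps\ge20\log n$. Expose the edges at the leaders. W.h.p. we can greedily choose disjoint sets $S_j\subseteq\mathcal N_{\ell_j}\setminus V_\ell$ of size $s$, since at least $n/2$ nodes remain unused throughout. Let $R$ be the set of all other non-leaders.

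The pairs among non-leaders are still unexposed. W.h.p. the following hold.

- (a) Every node of $R$ has a neighbor in every $S_j$.
- (b) For $i\ne j$, every nonempty proper subset $X\subset S_i$ has more than $|X|$ neighbors in $S_j$.

Indeed, (a) fails with probability at most $n^2e^{-ps}$. A failure of (b) gives an edgeless $r\times(s-r)$ block. This has probability at most $2n^2\sum_{r\ge1}(n^2e^{-ps/2})^r=o(1)$.

Write $e_j$ for $e_{\ell_j}$. With unknown weights $w$ and coefficients $c$, define

$$\Phi_j(w,c)=L_w^2e_j-\sum_i\bigl(c_{ji}L_we_i+c'_{ji}e_i\bigr)-c''_j\mathbf 1\qquad(1\le j\le m).$$

At a zero of $\Phi$, the span of $\mathbf 1$ and all $e_j$, $L_we_j$ is invariant under $L_w$. So it suffices to find a zero with $w>0$.

One zero has weight one on the *star edges* from $\ell_j$ to $S_j$ and weight zero elsewhere. It has $c_{jj}=s+1$ and all other coefficients zero. Let $\mathcal C$ be the image, under the derivative of $\Phi$ at this point, of the directions that are nonnegative on the non-star edges. This is a finitely generated cone, and we claim that it is the whole space.

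Let $(y_1,\dots,y_m)$ have nonnegative inner product with all of $\mathcal C$. We must show that it is zero.

Varying $c$ shows that each $y_j$ vanishes on the leaders and sums to zero on $R$ and on every $S_i$. The derivative along a star edge $\ell_ju$ pairs with $y$ to give $-y_j(u)$. Both signs are allowed, so $y_j$ vanishes on $S_j$.

For an edge $uv$ between non-leaders, the derivative of $\Phi_j$ is $e_v-e_u$ if $u\in S_j$ and $v\notin S_j$. It is zero if neither end lies in $S_j$. By (a), $y_j$ is nonnegative on $R$, and hence zero there. For an edge with $u\in S_j$ and $v\in S_i$, we obtain

$$y_j(v)+y_i(u)\ge0.\tag{12}$$

By (b), there is a perfect matching $\pi:S_i\to S_j$. Summing (12) over it shows that $y_i(\pi v)=-y_j(v)$ for all $v\in S_i$.

Let $X$ be the set of minimizers of $y_j$ on $S_i$. By (12), all neighbors of $X$ in $S_j$ lie in $\pi X$. So $X=S_i$ by (b), and $y_j$ vanishes on $S_i$. This proves the claim.

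The derivative is therefore onto. Take a direction that is positive on every non-star edge, and cancel its image by an element of $\mathcal C$. This gives a kernel direction that is positive on every non-star edge. By the implicit function theorem, it is tangent to a curve of zeros of $\Phi$. Nearby points on this curve have $w>0$. ∎

Thus, for $\sqrt n\log n\le d=o(n)$ and leaders fixed in advance, the ratio $\gamma/m$ changes from bounded to unbounded at $m=d$, up to a logarithmic factor. In the same range, for $k\ge3$, the term $C_kd$ in (3) cannot be replaced by $o(d/\log n)$.

## VII. Conclusion

In Erdős–Rényi networks of polynomial degree, any fixed number of blocks of the controllability matrix has nearly full column rank for all weights, provided that $d=o(m)$ and $m=o(n)$. The dimension of SSCS then exceeds the distance-based bound by an unbounded factor.

We have not determined the order of $\gamma$ in this regime. A heuristic count compares the $m(n-r)$ conditions needed for a controllable subspace of dimension $r$ with the roughly $nd/2$ available weights. It suggests that $\gamma=(1-o(1))n$ as soon as $m/d\to\infty$. Proving this remains open, as does removing the logarithmic factor in Proposition 6.1.
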